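\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\prob}[1]{\textnormal{\textsc{#1}}}
\newcommand{\wb}{\textnormal{\textsf{W[2]}}}
\newcommand{\np}{\textnormal{\textsf{NP}}}
\newcommand{\nrg}{n_{\mathrm{rg}}}

\begin{document}
\title{A Simpler Proof of the Complexity Classification\\
for the Two-Stage Majoritarian Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang classified the complexity of \prob{Agenda Control}, \prob{Coalition
Manipulation}, eight election control problems, \prob{Possible Winner}, and
\prob{Necessary Winner} under the two-stage majoritarian rule (TSMR). The
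hardness part of the classification consists of twelve theorems, obtained from
ten constructions. We give a shorter, self-contained proof of the
classification. A sorting lemma reduces winning under TSMR to the pairwise
contests of one candidate. All nine hardness theorems on voter control then
follow from a table with three rows and one counting identity. A single further
reduction gives both hardness theorems on \prob{Possible Winner}.
\end{abstract}

\section{Introduction}
A sequential voting rule selects a winner with the help of an agenda, that is,
a linear order of the candidates. The two-stage majoritarian rule (TSMR) of
Horan and Sprumont~\cite{HS} discards every candidate who loses a pairwise
majority contest to an earlier candidate, and elects the last candidate left.
Yang~\cite{Yang} determined how hard it is to influence this rule and to predict
its outcome from partial information. The main result of that work is the
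classification in its Table~1, which we restate with somewhat more freedom in
the position of the distinguished candidate. Here $k$ is the number of
additions or deletions allowed, $n$ is the number of votes, and $\nrg$ is the
number of registered votes. A \emph{position} is a fixed place in the agenda,
counted from either end.

\begin{main}
The following hold for TSMR.
\begin{enumerate}
\item[\textup{(i)}] For every position of the distinguished candidate,
\prob{CCAV} is \wb-hard with respect to $k+\nrg$, and \prob{CCDV} is \wb-hard
with respect to $k$ and with respect to $n-k$.
\item[\textup{(ii)}] The same holds for \prob{DCAV} and \prob{DCDV},
respectively, for every position but the last.
\item[\textup{(iii)}] For the first position, \prob{CCAC} is \wb-hard with
respect to $k$.
\item[\textup{(iv)}] For every position but the last, \prob{Possible Winner}
is \np-hard, even with a complete agenda and at most eight undetermined pairs
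per vote. For the first position, four pairs suffice.
\item[\textup{(v)}] \prob{Agenda Control}, \prob{Coalition Manipulation},
\prob{CCDC}, \prob{DCAC}, \prob{DCDC}, and \prob{Necessary Winner} are solvable
in polynomial time. For the last position of a complete agenda, so are
\prob{DCAV}, \prob{DCDV}, and \prob{Possible Winner}, and TSMR is immune to
\prob{CCAC} and \prob{DCDC}.
\end{enumerate}
\end{main}

Most of the original proof is devoted to (i), (ii), and (iv). There, moving the
distinguished candidate from one end of the agenda to the other calls for a new
construction, because the contests among the other candidates have to be
controlled as well. Our contributions are the following simplifications.

\begin{enumerate}
\item[(1)] We show that these contests can be ignored if every vote is sorted
against the agenda on both sides of the distinguished candidate
(Lemma~\ref{lem-sort}). This is a property of individual votes, so it survives
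any addition or deletion. One extra vote then carries hardness from the last
position to all others, and the three constructions for the first
position~\cite[Thms.~3, 5, 6]{Yang} are no longer needed.

\item[(2)] We write the remaining voter control instances with only two kinds
of votes. One identity gives the margins in all of them
(Lemma~\ref{lem-three}), and they serve the constructive and the destructive
problems alike. The degrees in the source instance need not be made equal.

\item[(3)] We replace the two reductions for \prob{Possible Winner}, each with
five groups of votes, by one reduction in which only two kinds of contests are
open.
\end{enumerate}

Parts (iii) and (v) already had short proofs. We include them, following the
ideas of~\cite{Yang}, so that the whole classification can be checked here.
Table~\ref{tab-map} shows the correspondence.

\begin{table}[ht]
\centering\small
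\caption{The two proofs compared. Theorem numbers of~\cite{Yang} refer to its
full version.}
\label{tab-map}
\medskip
\begin{tabular}{lll}\toprule
part & in \cite{Yang} & in this paper\\ \midrule
(i), (ii) & Thms.~3--8, 11--13 (seven constructions)
 & Thms.~\ref{thm-cc}, \ref{thm-dc} (three rows, one analysis)\\
(iii) & Thm.~9 & Thm.~\ref{thm-ccac}\\
(iv) & Thms.~15, 16 (two constructions) & Thm.~\ref{thm-pw} (one construction)\\
(v) & Thms.~1, 2, 10, 14, 17, Cors.~1--4
 & Thms.~\ref{thm-agenda}, \ref{thm-ccdc}, \ref{thm-dceasy}, \ref{thm-nw}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
Constructive control goes back to Bartholdi, Tovey, and Trick~\cite{BTT},
destructive control to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR}, and
possible and necessary winners to Konczak and Lang~\cite{KL}. For the amendment
and successive rules, see~\cite{BCNW,Yang25}.

Voter control for TSMR is close to voter control for Condorcet winners, whose
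parameterized complexity was studied by Liu et al.~\cite{LFZL}. Betzler, Guo,
and Niedermeier~\cite{BGN} proved that computing Young scores is \wb-complete,
with respect to either the number of deleted votes or the number of remaining
votes. Like Yang, they start from \prob{Red-Blue Dominating Set}, and so do we.
None of these hardness results for elections is used below.

The closest work is of course~\cite{Yang}, and we know of no other proof of the
classification. We keep its way of encoding a neighborhood in a vote. Row~K of
our Table~\ref{tab-three} is the instance of its Theorem~8, and rows~A and~D
are modifications of the instances of its Theorems~4 and~7. Obtaining
destructive control by distinguishing the auxiliary candidate is the idea of
its Theorems~12 and~13. Our partial votes combine those of its Theorems~15
and~16. Prescribing margins by pairs of votes is due to McGarvey~\cite{McG} and
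Debord~\cite{Deb}, and was applied to possible winners by Xia and
Conitzer~\cite{XC}.

\subsection{Organization}
Section~\ref{sec-pre} fixes the notation. Section~\ref{sec-strategic} treats
the strategic problems and Section~\ref{sec-partial} the problems with partial
information. Section~\ref{sec-con} concludes.

\section{Preliminaries}
\label{sec-pre}

\subsection{Elections}
An election consists of a set $C$ of $m$ candidates and a multiset $V$ of $n$
votes, which are linear orders on $C$. We write a vote as a sequence, best
candidate first. A set inside such a sequence is listed according to one fixed
order of $C$, the same in all votes. The \emph{margin} $\mu(c,d)$ is the number
of votes ranking $c$ above $d$ minus the number ranking $d$ above $c$. It has
the parity of~$n$. We say that $c$ \emph{beats} $d$ if $\mu(c,d)>0$. A
\emph{Condorcet winner} beats all other candidates, and a \emph{weak Condorcet
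winner} is beaten by none.

\begin{lemma}[\cite{McG,Deb}]
\label{lem-margins}
Let $V$ be a multiset of votes on $C$, and let odd integers $M(c,d)=-M(d,c)$ be
given for all distinct $c,d\in C$. In time polynomial in $|C|$, $|V|$, and
$\max|M(c,d)|$, one can add votes to $V$ so that $\mu=M$.
\end{lemma}

\begin{proof}
If $|V|$ is even, add an arbitrary vote. All margins are now odd. Let $X$ list
$C\setminus\{c,d\}$, and let $\overleftarrow{X}$ be the reversed list. Together,
the votes $c\ d\ X$ and $\overleftarrow{X}\ c\ d$ raise $\mu(c,d)$ by two and
affect no other pair. Add such votes until every margin is as required.
\end{proof}

\subsection{The Two-Stage Majoritarian Rule}
An \emph{agenda} is a linear order on $C$. The words \emph{precede},
\emph{predecessor}, and \emph{successor} always refer to it. We say that $c$
\emph{blocks} $d$ if $c$ precedes and beats $d$, whether or not $c$ is itself
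blocked. The TSMR winner is the last unblocked candidate. An \emph{obstacle} to
$p$ is a candidate who blocks $p$ or is an unblocked successor of $p$. The next
observation restates the definition.

\begin{observation}
\label{obs}
A candidate wins if and only if there is no obstacle to it. In particular, a
Condorcet winner wins under every agenda, and the last candidate wins if and
only if it is a weak Condorcet winner.
\end{observation}

\subsection{Problem Formulations}
Each problem has an election and a distinguished candidate in its input.
\prob{Agenda Control} asks whether this candidate wins under some agenda. In
all other problems an agenda is given. \prob{Coalition Manipulation} asks
whether the candidate can be made the winner by adding $k$ freely chosen votes.

In the control problems, the goal is that the distinguished candidate wins (CC)
or does not win (DC). The permitted action is to add at most $k$ votes from a
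given multiset of unregistered votes (AV), to delete at most $k$ votes (DV), to
add at most $k$ candidates from a given set of unregistered candidates (AC), or
to delete at most $k$ candidates other than the distinguished one (DC). The
votes and candidates present at the outset are called registered. The votes and
the agenda rank all candidates and are restricted to those who take part. An
\emph{outcome} of an instance is an election obtainable by a permitted action.
The rule is \emph{immune} to a type of control if no action achieves the goal
unless it holds at the outset.

In \prob{Possible Winner} and \prob{Necessary Winner}, the votes and the agenda
are partial orders, given by their comparison matrices. A \emph{completion}
extends each of them to a linear order. The question is whether the
distinguished candidate wins in some completion or in every completion,
respectively. A pair is \emph{undetermined} in a vote if the vote does not
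compare it.

An instance of \prob{Red-Blue Dominating Set} (\prob{RBDS}) consists of a set
$R$ of red vertices, a set $B$ of blue vertices with neighborhoods
$N(b)\subseteq R$, and a positive integer $\kappa\le|B|$. For $J\subseteq B$
and $r\in R$, put
\[d_J(r)=|\{b\in J: r\in N(b)\}|.\]
We say that $J$ \emph{dominates} $R$ if $d_J(r)\ge1$ for all $r\in R$. The
question is whether some $J$ of size at most $\kappa$ (equivalently, exactly
$\kappa$) dominates $R$. The problem is \wb-hard with respect to
$\kappa$~\cite{Cygan}. It is \np-hard even if $|N(b)|\le3$ for all $b$, as this
case contains \prob{Exact Cover by 3-Sets}~\cite{GJ}. These two facts are the
only external results needed for the Main Theorem.

\subsection{Remarks}
Instances of \prob{RBDS} with $\kappa=1$, with an isolated red vertex, or with
boundedly many red vertices are solvable in polynomial time. Duplicating every
blue vertex does not change the answer. We therefore assume that $\kappa\ge2$,
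that $d_B(r)\ge2$ for all $r\in R$, and that $R$ is large enough for the
position under consideration to exist. All our reductions take polynomial time.

We write $T\ge m^2$ for the time needed to compute all margins. Trivially
$T=O(nm^2)$, and the faster method of~\cite{SVX} may be substituted, as is done
in~\cite{Yang}. The Main Theorem asserts only polynomial time, but our running
times are at least as good as those in~\cite{Yang}, with one exception: for
\prob{DCAC} we prove $O(T)$, not the bound $O(nm)$ stated there. We do not
revisit the lower bounds for kernels, exact algorithms, and approximation
that~\cite{Yang} lists as byproducts.

\section{Strategic Problems}
\label{sec-strategic}
The distinguished candidate is called $p$ unless we say otherwise.

\subsection{Agenda Control and Coalition Manipulation}

\begin{theorem}
\label{thm-agenda}
\prob{Agenda Control} and \prob{Coalition Manipulation} are solvable in
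time~$O(T)$.
\end{theorem}

\begin{proof}
Draw an arc from $c$ to $d$ whenever $c$ beats $d$, and let $A$ be the set of
candidates who do not beat $p$, including $p$. We claim that $p$ wins under
some agenda if and only if every candidate is reachable from $A$. If $p$ wins,
every candidate outside $A$ is a successor of $p$ and hence has a blocker.
Following blockers backward along the agenda therefore leads into $A$.
Conversely, list $A\setminus\{p\}$, then $p$, and then the other candidates by
increasing distance from $A$. This agenda leaves no obstacle to $p$.

For manipulation, note that a winner $p$ remains the winner if we raise margins
$\mu(p,c)$, or margins $\mu(c,d)$ where $c,d\ne p$ and $c$ precedes $d$. The
vote that ranks $p$ first and the others in agenda order contributes $+1$ to
all these margins. So it suffices to test $k$ copies of this vote.
\end{proof}

\subsection{Constructive Controls}
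Call a vote \emph{$p$-sorted} if the candidates above $p$ appear in reverse
agenda order, and so do the candidates below $p$.

\begin{lemma}[Sorting lemma]
\label{lem-sort}
If all votes are $p$-sorted, then $p$ wins if and only if $p$ is a weak
Condorcet winner and beats all its successors.
\end{lemma}

\begin{proof}
The condition is sufficient by Observation~\ref{obs}. Suppose that $p$ wins.
Then no predecessor beats $p$, and every successor $d$ is blocked by some $c$.
If $c\ne p$, a $p$-sorted vote can rank $c$ above $d$ only by placing $p$
between them. So the majority that ranks $c$ above $d$ also ranks $p$
above~$d$. In either case $p$ beats $d$.
\end{proof}

Given an instance of \prob{RBDS}, take the candidates $R\cup\{p,q\}$. For
$S\subseteq R$, define the \emph{plus vote} and the \emph{minus vote} with
\emph{label} $S$ by
\[
S^+ \;=\; (R\setminus S)\ \ p\ \ q\ \ S,
\qquad\qquad
S^- \;=\; q\ \ S\ \ p\ \ (R\setminus S).
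\]
An election made of such votes is \emph{balanced} if it has equally many of
each sign, that is, if $\mu(p,q)=0$. Suppose that there are $h$ votes of each
sign, and that $r\in R$ lies in the labels of $x_r$ plus votes and $y_r$ minus
votes. Then $x_r+(h-y_r)$ of the $2h$ votes rank $p$ above $r$, so
\begin{equation}
\label{eq-margin}
\mu(p,r)=2(x_r-y_r).
\end{equation}

Table~\ref{tab-three} defines three instances, whose agenda and goal will be
chosen later. They correspond to adding, deleting, and keeping few votes. Row~D
uses the sets
\[R_i=\{r\in R: d_B(r)>i\},\qquad 1\le i\le|B|.\]
Each $r$ lies in exactly $d_B(r)-1$ of these sets, and $R_1=R$.

\begin{table}[ht]
\centering\small
\caption{The three instances. Here $j\times v$ means $j$ copies of $v$, and an
entry involving $b$ or $i$ occurs once for each $b\in B$ or each
$1\le i\le|B|$. The votes $N(b)^+$ in row~A are unregistered; all others are
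registered.}
\label{tab-three}
\medskip
\begin{tabular}{llllll}\toprule
 & action & $k$ & plus votes & minus votes & parameter\\ \midrule
A & add & $\kappa$ & $R^+$,\ \ $N(b)^+$
  & $2\times R^-$,\ \ $(\kappa-1)\times\emptyset^-$ & $k+\nrg=2\kappa+2$\\
D & delete & $\kappa$ & $R_i^+$
  & $N(b)^-$,\ \ $\kappa\times\emptyset^-$ & $k=\kappa$\\
K & delete & $|B|-\kappa$ & $(\kappa-1)\times R^+$,\ \ $\emptyset^+$
  & $(R\setminus N(b))^-$ & $n-k=2\kappa$\\ \bottomrule
\end{tabular}
\end{table}

\begin{lemma}
\label{lem-three}
Each of the three instances has the following properties.
\begin{enumerate}
\item[\textup{(a)}] In no outcome does $p$ beat $q$.
\item[\textup{(b)}] In every outcome, $q$ beats all candidates in $R$.
\item[\textup{(c)}] Some outcome has $p$ as a weak Condorcet winner if and only
if the \prob{RBDS} instance is a Yes-instance.
\end{enumerate}
\end{lemma}

\begin{proof}
We check that plus votes never outnumber minus votes, and we list the balanced
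outcomes.
\begin{itemize}
\item[A.] There are $\kappa+1$ minus votes and at most $\kappa+1$ plus votes.
Balance means adding the votes of a set $J\subseteq B$ of size $\kappa$. Then
$x_r=1+d_J(r)$ and $y_r=2$.

\item[D.] The minus votes initially lead by $\kappa$. Balance means deleting
$\kappa$ minus votes, namely those of a set $J\subseteq B$ with $|J|\le\kappa$
and $\kappa-|J|$ of the extra votes $\emptyset^-$. Then $x_r=d_B(r)-1$ and
$y_r=d_B(r)-d_J(r)$.

\item[K.] At least $2\kappa$ votes remain, of which at most $\kappa$ are plus
votes. Balance means keeping all plus votes and the minus votes of a set
$J\subseteq B$ of size $\kappa$. Then $x_r=\kappa-1$ and $y_r=\kappa-d_J(r)$.
\end{itemize}
This proves~(a). All minus votes rank $q$ first. Either they form a strict
majority, or the outcome is balanced. In the latter case it contains $R^+$,
which also ranks $q$ above $R$. This proves~(b).

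By~(a), $p$ can be a weak Condorcet winner only in a balanced outcome. In all
three rows, \eqref{eq-margin} then gives $\mu(p,r)=2(d_J(r)-1)$. So $p$ is a
weak Condorcet winner of that outcome exactly when $J$ dominates $R$. Since
$|J|\le\kappa$ and every $J$ of size $\kappa$ occurs, (c) follows.
\end{proof}

\begin{theorem}
\label{thm-cc}
For every position of the distinguished candidate, \prob{CCAV} is \wb-hard with
respect to $k+\nrg$, and \prob{CCDV} is \wb-hard with respect to $k$ and with
respect to $n-k$.
\end{theorem}

\begin{proof}
Use rows A, D, and K, respectively. For the last position, apply
Observation~\ref{obs} and Lemma~\ref{lem-three}(c).

For any other position, let the agenda list $R$ in the reverse of the fixed
order and then~$q$, with $p$ inserted at the required place before $q$. All plus
and minus votes are then $p$-sorted. \emph{Augment} the instance by one more
registered vote $R^+=p\ q\ R$, keeping $k$. The parameter grows by at most one.
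Every outcome of the augmented instance has the form $E$ or $E+R^+$, where $E$
is an outcome of the original instance, and every $E+R^+$ occurs.

$(\Rightarrow)$ For a Yes-instance of \prob{RBDS}, $p$ is a weak Condorcet
winner of some $E$. Thus $p$ is the Condorcet winner of $E+R^+$ and wins.

$(\Leftarrow)$ Suppose that $p$ wins an outcome $F$. By Lemma~\ref{lem-sort},
$p$ is a weak Condorcet winner of $F$ and beats $q$. By
Lemma~\ref{lem-three}(a), this forces $F=E+R^+$ with $E$ balanced. The margins
of $p$ in $E$ are even and at least $-1$, hence nonnegative. By
Lemma~\ref{lem-three}(c), we have a Yes-instance of \prob{RBDS}.
\end{proof}

We turn to adding and deleting candidates.

\begin{theorem}
\label{thm-ccac}
For the first position, \prob{CCAC} is \wb-hard with respect to $k$.
\end{theorem}

\begin{proof}
Let $R\cup\{p\}$ be registered and $B$ unregistered, let $k=\kappa$, and take
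the agenda $(p,B,R)$. By Lemma~\ref{lem-margins}, choose votes so that the
earlier candidate of a pair beats the later one exactly for the pairs $(p,b)$
with $b\in B$ and the pairs $(b,r)$ with $r\in N(b)$. After $J\subseteq B$ is
added, the obstacles to $p$ are exactly the $r\in R$ with $d_J(r)=0$.
\end{proof}

\begin{theorem}
\label{thm-ccdc}
\prob{CCDC} is solvable in time $O(T)$. For the last position, TSMR is immune
to \prob{CCAC}.
\end{theorem}

\begin{proof}
Scan the candidates in agenda order, and delete each one who is an obstacle to
$p$ when reached. An obstacle $c$ remains one when candidates other than $c$
and $p$ are removed. So, by induction, every solution contains every candidate
deleted by the scan. No obstacle is left at the end, since the status of a
candidate is not affected by deleting later ones. It remains to compare the
number of deletions with $k$.

If $p$ is last and loses, it is beaten by a registered candidate, and adding
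candidates does not change this.
\end{proof}

\subsection{Destructive Controls}
No new construction is needed for the destructive problems.

\begin{theorem}
\label{thm-dc}
For every position of the distinguished candidate but the last, \prob{DCAV} is
\wb-hard with respect to $k+\nrg$, and \prob{DCDV} is \wb-hard with respect to
$k$ and with respect to $n-k$.
\end{theorem}

\begin{proof}
Use rows A, D, and K with $q$ as the distinguished candidate. Put $q$ at the
required position and $p$ last. By Lemma~\ref{lem-three}(b), no member of $R$
is an obstacle to $q$ in any outcome. Hence $q$ loses exactly when $p$ is
unblocked, that is, when $p$ is a weak Condorcet winner. Apply
Lemma~\ref{lem-three}(c).
\end{proof}

\begin{remark}
As noted in~\cite{Yang}, hardness does not depend on ties. If only outcomes
with an odd number of votes are admitted, use the augmented instances
throughout. The outcome $E+R^+$ in the direction $(\Rightarrow)$ of
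Theorem~\ref{thm-cc} is admitted. The direction $(\Leftarrow)$ now applies also
when $p$ is last, because a weak Condorcet winner of an election without ties
beats $q$. The extra vote preserves Lemma~\ref{lem-three}(b), so
Theorem~\ref{thm-dc} follows as before. The elections in
Theorems~\ref{thm-ccac} and~\ref{thm-pw} have an odd number of votes by
construction.
\end{remark}

\begin{theorem}
\label{thm-dceasy}
\prob{DCAC} and \prob{DCDC} are solvable in time $O(T)$. For the last position,
\prob{DCAV} and \prob{DCDV} are solvable in time $O(nm)$, and TSMR is immune to
\prob{DCDC}.
\end{theorem}

\begin{proof}
For each $c\ne p$, we test whether $c$ can be made an obstacle to $p$. In
\prob{DCAC}, adding candidates other than $c$ does not help. So we test $c$
among the registered candidates, adding $c$ itself if it is unregistered and
$k\ge1$. In \prob{DCDC}, the test succeeds exactly if $c$ blocks $p$, or if $c$
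is a successor of $p$ with at most $k$ blockers, none of which is $p$. Given the
margins, each test takes time $O(m)$.

If $p$ is last, $c$ is an obstacle exactly if it beats $p$. Deleting candidates
cannot bring this about. Adding or deleting votes can do so exactly if
$\mu(c,p)+\min\{k,h\}>0$, where $h$ counts the unregistered votes ranking $c$
above $p$ (\prob{DCAV}) or the votes ranking $p$ above $c$ (\prob{DCDV}).
\end{proof}

\section{Possible and Necessary Winners}
\label{sec-partial}

\subsection{The \prob{Possible Winner} Problem}
In the next reduction, a partial vote can help a candidate $t$ against red
candidates only by helping a candidate $s$ against a candidate $a$. The margin
of $a$ over $s$ serves as the budget.

\begin{theorem}
\label{thm-pw}
For every position of the distinguished candidate but the last, \prob{Possible
Winner} is \np-hard, even with a complete agenda and at most eight undetermined
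pairs per vote. For the first position, four pairs suffice.
\end{theorem}

\begin{proof}
Take an instance of \prob{RBDS} with $|N(b)|\le3$ for all $b$. The candidates
are $R\cup\{a,s,t\}$.
\begin{itemize}
\item For the first position, let $s=t$ be a single candidate, take the agenda
$(a,s,R)$, and distinguish~$a$.
\item For any other position but the last, let $s\ne t$, take the agenda
$(a,R,s)$ with $t$ inserted at the required place between $a$ and $s$, and
distinguish~$t$.
\end{itemize}
For each $b\in B$, create a partial vote consisting of the two chains
\[N(b)\ \ a\qquad\text{and}\qquad s\ \ t,\]
both ranked above the chain $R\setminus N(b)$. If $s=t$, the second chain has
one element. Only the pairs between the two chains are undetermined. There are
at most eight of them, and at most four if $s=t$.

The \emph{reference completion} ranks the first chain above the second in each
of these votes. By Lemma~\ref{lem-margins}, add complete votes so that, in the
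reference completion,
\[\mu(a,s)=2\kappa+1,\qquad \mu(t,r)=-1\quad\text{for all } r\in R,\]
and in every other pair the later candidate in the agenda beats the earlier one
by $2|B|+1$. Changing the completion changes a margin by at most $2|B|$. So no
blocking ever occurs within these other pairs. As all margins are odd,
Observation~\ref{obs} shows in both cases that the distinguished candidate wins
if and only if
\begin{equation}
\label{eq-goal}
a\text{ beats }s,\quad\text{and}\quad t\text{ beats every }r\in R.
\end{equation}

$(\Rightarrow)$ Let $J$ dominate $R$, with $|J|=\kappa$. Starting from the
reference completion, exchange the two chains in the votes of $J$. Then
$\mu(a,s)=1$ and $\mu(t,r)=2d_J(r)-1>0$, so \eqref{eq-goal} holds.

$(\Leftarrow)$ Let a completion satisfy \eqref{eq-goal}, and let $J$ be the set
of those $b$ whose vote ranks $s$ above~$a$. Since $a$ beats $s$, we have
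$|J|\le\kappa$. Let $r\in R$. Since $t$ beats $r$, the vote of some $b$ ranks
$t$ above~$r$ although its reference completion does not. Then $r\in N(b)$, so
this vote ranks $s$ above $r$ and $r$ above~$a$. Thus $b\in J$, and $J$
dominates $R$.
\end{proof}

\subsection{The \prob{Necessary Winner} Problem}
To \emph{lift} $c$ in a partial order, list first the elements that the order
places before $c$, then $c$, and then the rest, ordering each part consistently
with the partial order. This gives a linear extension in which an element comes
before $c$ only if it does so in every extension. This device, familiar
from~\cite{KL}, also settles the remaining position for \prob{Possible Winner}.

\begin{theorem}
\label{thm-nw}
\prob{Necessary Winner} is solvable in time $O(nm^2)$. For the last position of
a complete agenda, \prob{Possible Winner} is solvable in time $O(nm)$.
\end{theorem}

\begin{proof}
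Consider each $c\ne p$ and each order of the pair $\{c,p\}$ consistent with the
partial agenda. Add this comparison and its transitive consequences to the
agenda, and lift $c$ in the agenda and in all votes. Among the completions with
this order of $\{c,p\}$, the result maximizes every margin of $c$ and has the
smallest set of predecessors of $c$. So if $c$ is an obstacle to $p$ in any of
them, it is one in this completion. Hence $p$ is a necessary winner exactly if
none of these at most $2(m-1)$ tests finds an obstacle. A test needs only the
margins and the predecessors of $c$, which can be read off the input in time
$O(nm)$.

If $p$ is last in a complete agenda, lift $p$ in all votes and test whether it
is a weak Condorcet winner.
\end{proof}

Theorems~\ref{thm-agenda}--\ref{thm-nw} together prove the Main Theorem.

\section{Conclusion}
\label{sec-con}
The hardness of voter control under TSMR comes from one source, the difficulty
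of making a candidate a weak Condorcet winner. Sorting the votes removes the
influence of the agenda except on ties, and one extra vote deals with the ties.
Any vote can be made $p$-sorted without changing a comparison that involves
$p$, so the sorting lemma may be useful for other problems in which whole votes
are selected. Sorting need not preserve restrictions on preferences, however,
and the question of restricted domains raised in~\cite{Yang} is not addressed
by our argument.

\begin{thebibliography}{99}\itemsep=0pt

\bibitem{BTT}
J.~J. Bartholdi III, C.~A. Tovey, and M.~A. Trick.
How hard is it to control an election?
\emph{Math. Comput. Model.}, 16(8--9):27--40, 1992.

\bibitem{BGN}
N.~Betzler, J.~Guo, and R.~Niedermeier.
Parameterized computational complexity of Dodgson and Young elections.
\emph{Inf. Comput.}, 208(2):165--177, 2010.

\bibitem{BCNW}
R.~Bredereck, J.~Chen, R.~Niedermeier, and T.~Walsh.
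Parliamentary voting procedures: Agenda control, manipulation, and uncertainty.
\emph{J. Artif. Intell. Res.}, 59:133--173, 2017.

\bibitem{Cygan}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.
Chapter~13, where \prob{RBDS} appears as \prob{Set Cover}.

\bibitem{Deb}
B.~Debord.
Caract\'erisation des matrices des pr\'ef\'erences nettes et m\'ethodes
d'agr\'egation associ\'ees.
\emph{Math. Sci. Humaines}, 97:5--17, 1987.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{HHR}
E.~Hemaspaandra, L.~A. Hemaspaandra, and J.~Rothe.
Anyone but him: The complexity of precluding an alternative.
\emph{Artif. Intell.}, 171(5--6):255--285, 2007.

\bibitem{HS}
S.~Horan and Y.~Sprumont.
Two-stage majoritarian choice.
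\emph{Theoretical Economics}, 17(2):521--537, 2022.

\bibitem{KL}
K.~Konczak and J.~Lang.
Voting procedures with incomplete preferences.
In \emph{M-PREF}, 2005.

\bibitem{LFZL}
H.~Liu, H.~Feng, D.~Zhu, and J.~Luan.
Parameterized computational complexity of control problems in voting systems.
\emph{Theor. Comput. Sci.}, 410(27--29):2746--2753, 2009.

\bibitem{McG}
D.~C. McGarvey.
A theorem on the construction of voting paradoxes.
\emph{Econometrica}, 21(4):608--610, 1953.

\bibitem{SVX}
K.~Sornat, V.~Vassilevska Williams, and Y.~Xu.
Fine-grained complexity and algorithms for the Schulze voting method.
In \emph{EC}, pages 841--859, 2021.

\bibitem{XC}
L.~Xia and V.~Conitzer.
Determining possible and necessary winners given partial orders.
\emph{J. Artif. Intell. Res.}, 41:25--67, 2011.

\bibitem{Yang}
Y.~Yang.
On the complexity of the two-stage majoritarian rule.
In \emph{AAMAS}, pages 2022--2030, 2023. Full version: arXiv:2301.04009.

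\bibitem{Yang25}
Y.~Yang.
On the parameterized complexity of controlling amendment and successive winners.
\emph{Algorithmica}, 87(6):842--907, 2025.

\end{thebibliography}
\end{document}
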